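# Myopic Pricing With Partially Censored Information: A Short Proof of Optimality and Finite Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller posts prices to a sequence of buyers whose valuations are uniform on $[0,Z]$. She has a Pareto prior on $Z$ and learns a valuation only when she makes a sale. Chhabra, Das and Ryzhov (2018) showed that myopic pricing has finite regret in this model, and that it is Bayes optimal among strategies that keep the price below the current Pareto scale parameter. For other strategies they gave an intuitive argument. We give a short, self-contained proof that covers all strategies and never computes a posterior from censored data. A single integral shows that the myopic strategy maximizes the expected revenue of each round separately. Completing a square shows that its total undiscounted regret is less than $Z$.

## 1 Introduction

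Suppose that a seller can supply any number of copies of a good at no cost, but is unsure what buyers will pay. Each price she posts affects both her revenue and what she learns about demand. A *myopic* seller ignores the second effect, and one would expect this to cost her something.

The cost depends on the model. Myopic pricing can stop learning altogether, although small modifications repair this [Harrison *et al.*, 2012]. In certain structured bandit problems, the greedy policy has bounded Bayes risk [Mersereau *et al.*, 2009]. Censoring complicates the analysis, because only special families keep sufficient statistics of fixed dimension [Braden and Freimer, 1991]. It can also change the answer. The Bayesian newsvendor problem splits into one-period problems when lost sales are observed, but when they are hidden it pays to order more than the myopic quantity [Ding *et al.*, 2002].

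Chhabra *et al.* (2018) found a censored pricing model in which myopia costs nothing. Their argument, the only earlier one we know of, works forward from the seller's censored beliefs. They derive the posterior after a sale and after a refusal, and compute the myopic price. They restrict attention to prices for which the posterior stays Pareto. They then prove by induction that the censored and uncensored posteriors agree (their Theorem 2). This transfers optimality (their Corollary 3) and finite regret (their Theorem 4) from the uncensored problem. Higher prices can destroy conjugacy, and the extension of optimality to such prices is argued informally. We compare with the argument as laid out in the published paper, which defers its calculations to a supplement that we have not seen.

**Contributions** We shorten the proof by conditioning on *all past valuations*, whether or not the seller saw them. Every strategy then faces the same revenue curve in a given round, and it suffices to check that the seller can locate the peak of that curve. This removes the censored Bayesian updates, the comparison of two sequences of posteriors, and the restriction on prices.

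The ingredients have clear precedents. The comparison with complete information, and the fact that a refusal at a low price leaves the running maximum unchanged, are due to Chhabra *et al.* (2018). Our optimality proof makes their intuition about complete information rigorous. Bounding a control problem by granting extra information is a standard technique [Brown *et al.*, 2010], and uniform–Pareto conjugacy is classical [DeGroot, 1970]. What we add is the shorter route, the proof for unrestricted strategies, and the explicit regret estimates below. No cited result is assumed in the proofs.

## 2 The Model

Fix $a>1$ and $b>0$, as in [Chhabra *et al.*, 2018]. The unknown $Z$ has the Pareto$(a,b)$ density $ab^a z^{-a-1}$ on $z\ge b$, so $\mathbb E Z=ab/(a-1)<\infty$. Given $Z$, the valuations $v_0,v_1,\dots$ are independent and uniform on $[0,Z]$. A price $q\ge 0$ in round $t$ earns
$$\pi_t(q)=q\,\mathbf 1\{v_t\ge q\}.$$
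If $v_t\ge q$, the seller observes $v_t$. Otherwise she observes only the refusal.

Let $\mathcal H_t$ be her information before round $t$. To allow randomization, it may include a seed $U$ independent of $Z$ and the valuations. A *strategy* is any rule for choosing $\mathcal H_t$-measurable prices $q_t\ge0$. It is *myopic* if each $q_t$ maximizes $\mathbb E[\pi_t(q)\mid\mathcal H_t]$ over $q$. It is *Bayes optimal* for a discount factor $\delta\in(0,1)$ if it maximizes $\sum_{t\ge0}\delta^t\,\mathbb E\,\pi_t(q_t)$.

Let $\mathcal F_t=\sigma(U,v_0,\dots,v_{t-1})$. This does not depend on the strategy, and it contains $\mathcal H_t$ for every strategy. For any $\mathcal F_t$-measurable price $q$,
$$\mathbb E[\pi_t(q)\mid\mathcal F_t,Z]=q\,(1-q/Z)^+. \tag{1}$$
A seller who knew that $Z=z$ would therefore charge $z/2$ and expect $z/4$ per round. Writing $\mathbb E_z$ for expectation when $Z=z$, we define the *regret* of a strategy as
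$$R(z)=\sum_{t\ge0}\Big(\frac z4-\mathbb E_z\,\pi_t(q_t)\Big).$$
The terms are nonnegative, so a bound on $R(z)$ also bounds discounted and finite-horizon regret.

## 3 Pricing under partial censoring

### 3.1 Bayesian updates given all valuations

Put
$$a_t=a+t,\qquad b_t=\max(b,v_0,\dots,v_{t-1}).$$
These are defined from the valuations alone, without reference to any strategy. Each valuation $v_s$ has likelihood $z^{-1}\mathbf 1\{z\ge v_s\}$, so prior times likelihood is proportional to $z^{-a_t-1}\mathbf 1\{z\ge b_t\}$. Thus $Z$ is Pareto$(a_t,b_t)$ given $\mathcal F_t$.

### 3.2 The best price for one round

Averaging (1) over this distribution gives $\mathbb E[\pi_t(q)\mid\mathcal F_t]=r_t(q)$ for every $\mathcal F_t$-measurable price $q$, where
$$
r_t(q)=\int_{\max(q,b_t)}^\infty q\Big(1-\frac qz\Big)\frac{a_tb_t^{a_t}}{z^{a_t+1}}\,dz=
\begin{cases}
q-\dfrac{a_t\,q^2}{(a_t+1)\,b_t}, & q\le b_t,\\[3mm]
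\dfrac{b_t^{a_t}}{a_t+1}\,q^{1-a_t}, & q\ge b_t.
\end{cases}
$$
Since $a_t>1$, the second branch is decreasing, and the first is a concave parabola with vertex at
$$p_t=\frac{b_t}{2}\Big(1+\frac1{a_t}\Big)<b_t. \tag{2}$$
Hence $p_t$ is the unique maximizer of $r_t$ on $[0,\infty)$.

### 3.3 Optimality among all strategies

**Theorem 1.** *Under partial censoring, the myopic strategy quotes $p_t$ in round $t$. For every strategy and every $t$,*
$$\mathbb E\,\pi_t(q_t)\le\mathbb E\,\pi_t(p_t).$$
*In particular, the myopic strategy is Bayes optimal for every discount factor.*

*Proof.* Both $q_t$ and $p_t$ are $\mathcal F_t$-measurable, so
$$\mathbb E\,\pi_t(q_t)=\mathbb E\,r_t(q_t)\le\mathbb E\,r_t(p_t)=\mathbb E\,\pi_t(p_t).$$

It remains to identify the myopic prices. Suppose that the seller knows $b_t$, meaning that it is $\mathcal H_t$-measurable, as it is at $t=0$. Then for each $q$,
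$$\mathbb E[\pi_t(q)\mid\mathcal H_t]=\mathbb E[r_t(q)\mid\mathcal H_t]=r_t(q),$$
so her myopic price is $p_t$. After quoting it she knows $b_{t+1}=\max(b_t,v_t)$, because a sale discloses $v_t$ and a refusal means that $v_t<p_t<b_t$. She therefore quotes $p_t$ in every round.

Multiplying the inequality by $\delta^t$ and summing gives Bayes optimality. The sums converge because, by (1), no round has expected revenue above $\mathbb EZ/4$. ∎

### 3.4 Regret bounds

**Theorem 2.** *Under partial censoring, the myopic strategy has $R(z)<z$ for every $z\ge b$, that is, for every $z$ in the support of the prior. Its Bayesian regret $\mathbb E\,R(Z)$ is therefore finite too.*

*Proof.* Fix $Z=z\ge b$, so that $p_t<b_t\le z$, and put $Y_t=1-b_t/z\in[0,1)$. By (1) and (2), the regret in round $t$, given $\mathcal F_t$, is
$$
\frac z4-p_t\Big(1-\frac{p_t}z\Big)
=\frac z4\Big(1-\frac{2p_t}z\Big)^2
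=\frac z4\Big(Y_t-\frac{b_t}{a_tz}\Big)^2
\le\frac z4\Big(Y_t^2+\frac1{(t+1)^2}\Big).
$$
The last step drops the nonpositive cross term and uses $b_t\le z$ and $a_t>t+1$.

For $0\le y<1$, the event $Y_t>y$ requires all $t$ earlier valuations to lie below $(1-y)z$, so its probability is at most $(1-y)^t$. Thus
$$\mathbb E_zY_t^2\le\int_0^1 2y(1-y)^t\,dy=\frac2{(t+1)(t+2)}.$$
These bounds sum to $2$ over $t\ge0$, and $\sum_{t\ge0}(t+1)^{-2}<2$. Hence $R(z)<\frac z4(2+2)=z$, and $\mathbb E\,R(Z)\le\mathbb EZ<\infty$. ∎

The condition $z\ge b$ is part of the original model, whose prior excludes smaller values, and it cannot be dropped. If $z<b$, then $p_t>b/2>z/2$ for all $t$, so every round loses at least a fixed positive amount.

### 3.5 Further consequences

The proof of the main result is complete. We record three by-products, the last two of which recover the other theorems of Chhabra *et al.* (2018).

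**Exact Bayesian regret** We have $\mathbb E[Z\mid\mathcal F_t]=a_tb_t/(a_t-1)$, and so
$$r_t(p_t)=\frac{(a_t+1)b_t}{4a_t}=\frac14\Big(1-\frac1{a_t^2}\Big)\mathbb E[Z\mid\mathcal F_t].$$
The myopic strategy therefore loses $\mathbb EZ/(4a_t^2)$ on average in round $t$, which gives
$$\mathbb E\,R(Z)=\frac{ab}{4(a-1)}\sum_{t\ge0}\frac1{(a+t)^2}.$$
By Theorem 1, no strategy has smaller Bayesian regret.

**The seller's posterior (their Theorem 2)** A seller who always quotes $q_t\le b_t$ always knows $b_t$, for the reason given in the proof of Theorem 1. The law of $Z$ given $\mathcal F_t$ is then $\mathcal H_t$-measurable. By the tower property, her own posterior is the complete-information posterior, Pareto$(a_t,b_t)$.

**Knowledge gradient (their Theorem 1)** Starting from a Pareto belief, the knowledge-gradient rule picks the price $q_0$ that maximizes
$$r_0(q_0)+\frac{\delta}{1-\delta}\,\mathbb E\Big[\sup_{q\ge0}\mathbb E[r_1(q)\mid\mathcal H_1]\Big],$$
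where $\mathcal H_1$ depends on $q_0$. The outer expectation is at most $\mathbb E\,r_1(p_1)$, which does not depend on $q_0$. The choice $q_0=p_0$ attains this bound, since $b_1$ is then known, and it uniquely maximizes the first term. So the rule quotes the myopic price. The next belief is again Pareto, and the argument repeats in every round.

## 4 Conclusions

A seller who had seen every past valuation would use only their number and the running maximum $b_t$, and would price below $b_t$. At such a price, censoring hides only valuations that cannot change the maximum. The censored seller can therefore quote the same prices, and no strategy earns more in expectation in any round. Her regret is finite because revenue is quadratic around the best price and her mean squared pricing error is $O(t^{-2})$. The argument relies on sales disclosing valuations, so it does not extend to the fully censored setting that Chhabra *et al.* (2018) study experimentally.
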